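# On the Worst-Case Gap between Semantics for Declarative Database Repairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Delta rules (Gilad, Deutch and Roy, SIGMOD 2020) describe how to repair a database by deleting tuples. The same rules can be executed as triggers, or read as constraints that call for a minimum repair. We determine how far apart these readings can be over all databases.

Our positive results allow recursion and arbitrary joins. They assume a dense ordered domain, and that two variables are compared only if they share an atom. For every such program that ever deletes a tuple, consider the largest number of tuples that the triggers can delete when a repair of size $k$ exists. This number is either infinite for large $k$, or $\Theta(k^\rho)$ for a rational $\rho$, and an algorithm determines the case and computes $\rho$. Deciding whether the firing order affects the result is 2EXPTIME-complete.

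In contrast, when the triggers are within a constant factor of the optimum, no algorithm approximates that factor within any fixed ratio, even for non-recursive programs without comparisons. This proof builds on the theorem on subgroup tests that refuted the Aldous–Lyons conjecture. Finally, for each ordered pair of the four semantics of delta rules, we settle whether one can decide that the first never deletes more than the second, exactly or up to a constant factor.

## 1 Introduction

Restoring consistency by deleting few tuples is a classical problem in data management [14, 21]. In practice, the deletions are often performed by triggers, which fire in an order chosen by the system and make no attempt to minimize anything. Gilad, Deutch and Roy [18] placed both approaches in one language, *delta rules*, and gave it four semantics. *Independent* semantics asks for a minimum repair. *Step* semantics fires one rule at a time, in the best order. *Stage* semantics fires all applicable rules in rounds, and *end* semantics postpones all deletions until derivation is over. They showed that the first two are NP-hard and the last two are polynomial, and they compared the results on particular databases.

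A designer, however, writes the rules once and runs them on databases that have not yet been seen. The designer needs to know how much more than necessary a cheap semantics can delete, and whether the firing order matters. These are questions about the program alone.

**Example 1.1.** An academic database stores collaborations, reports that flag a collaboration as spurious, three-person teams, and joint papers. Consider the rules

1. $\Delta_{\mathit{Collab}}(x,y)$ :- $\mathit{Collab}(x,y),\ \mathit{Flag}(x,y)$
2. $\Delta_{\mathit{Team}}(x,y,z)$ :- $\mathit{Team}(x,y,z),\ \Delta_{\mathit{Collab}}(x,y),\ \Delta_{\mathit{Collab}}(y,z),\ \Delta_{\mathit{Collab}}(x,z)$
3. $\Delta_{\mathit{Pub}}(p,x,y)$ :- $\mathit{Pub}(p,x,y),\ \Delta_{\mathit{Collab}}(x,y)$

A delta atom in a body says that a tuple has already been deleted. With rule 1 alone, the triggers are always optimal. With rules 1 and 2, suppose that all pairs of $n$ authors are flagged collaborators and all triples are teams. The triggers delete about $n^3$ tuples, although deleting the $n^2$ flags is a repair. We will see that this exponent, $3/2$, is the worst possible. With rule 3, one flag can cause any number of deletions.

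### Our Contributions

Our positive results hold for *local* programs, in which two variables are compared only if they occur in a common atom. All the MAS and TPC-H benchmark programs of [18] have this form. Functional dependencies, written with $\neq$ across two atoms, do not.

**A power law with a computable exponent.** For a local program that ever deletes a tuple, the worst-case number of deletions on databases with a repair of size $k$ is either eventually infinite or $\Theta(k^\rho)$ (Theorem 3.3). This holds for end semantics, for stage semantics, and for the worst firing order. The exponent is a fractional edge cover number. It is computable for end semantics and the worst order, and for stage semantics if the program is acyclic (Theorem 4.2). In particular, we can decide whether the polynomial-time end semantics is a constant-factor approximation of either NP-hard semantics.

**Deciding whether the order matters.** For local programs, it is 2EXPTIME-complete to decide whether all firing orders always give the same result. It is also decidable whether they always delete the same number of tuples (Theorem 4.3). Both questions become undecidable if $\neq$ is allowed across atoms (Proposition 5.8).

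**The constant cannot be approximated.** For every $K>1$, no algorithm distinguishes programs whose triggers are always optimal from programs whose triggers are sometimes $K$ times worse. This holds even for acyclic, comparison-free, order-independent programs whose worst-case ratio is promised to be finite (Theorem 5.1).

**Relationships between all four semantics.** Table 1 gives the resulting classification. The five ordered pairs that it omits always satisfy $\sigma\le\tau$.

| $\sigma$ | $\tau$ | $\sigma\le\tau$ on all databases? | $\sigma=O(\tau)$? |
|---|---|---|---|
| end | step | 2EXPTIME-complete | 2EXPTIME-complete |
| end | independent | undecidable | 2EXPTIME-complete |
| end | stage | acyclic only | acyclic only |
| stage | independent | undecidable | acyclic only |
| stage | step | undecidable | acyclic only |
| step | independent | undecidable | undecidable |
| step | stage | undecidable | undecidable |

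*Table 1. Comparing the numbers of deleted tuples, for local programs. "Acyclic only" means decidable for acyclic programs and undecidable in general. "Undecidable" holds already for acyclic programs. All lower bounds in the table hold without comparisons.*

Full proofs appear in the appendix.

## 2 Preliminaries

**Delta programs.** Values are rational numbers. A database $D$ is a finite set of tuples over a finite schema, subject to no other constraints. A *delta rule* has the form

$$\Delta_R(\bar x)\ \text{:-}\ R(\bar x),\ A_1,\dots,A_m,\ \varphi .$$

Each $A_i$ is a *base atom* $R'(\bar y)$ or a *delta atom* $\Delta_{R'}(\bar y)$, and $\varphi$ is a conjunction of comparisons ($=,\neq,<,\le$). Constants are allowed, and every variable occurs in an atom. A nullary atom $A$ abbreviates $A(0)$.

A *program* $P$ is a finite set of rules. It is *local* if any two variables compared in a rule occur together in an atom of that rule. Draw an edge $R'\to R$ whenever $\Delta_{R'}$ occurs in the body of a rule with head $\Delta_R$. The program is *acyclic* if this graph is.

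An *assignment* $\alpha$ in $D$ maps the variables of a rule to values so that the comparisons hold and every body atom, with $\Delta_R$ read as $R$, becomes a tuple of $D$. We write $\mathrm{head}(\alpha)$ for the image of the head, $\mathrm{pos}(\alpha)$ for the images of the base atoms, and $\mathrm{del}(\alpha)$ for those of the delta atoms. Note that $\mathrm{head}(\alpha)\in\mathrm{pos}(\alpha)$.

The assignment is *enabled at* $S\subseteq D$ if $\mathrm{del}(\alpha)\subseteq S$ and $\mathrm{pos}(\alpha)\cap S=\emptyset$. The set $S$ is *stabilizing* if no assignment is enabled at $S$. The database is *stable* if $\emptyset$ is stabilizing.

**Semantics.** We recall the four semantics of [18], and add a name for the worst firing order.

- $\mathrm{ind}(D)$ is the minimum size of a stabilizing set.
- A *run* is a sequence $t_1,\dots,t_m$ in which each $t_i$ is the head of an assignment enabled at $\{t_1,\dots,t_{i-1}\}$. It is *complete* if $\{t_1,\dots,t_m\}$ is stabilizing. The minimum and maximum lengths of a complete run are $\mathrm{step}(D)$ and $\mathrm{worst}(D)$.
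- Let $S_0=\emptyset$, and let $S_{i+1}$ add to $S_i$ the heads of all assignments enabled at $S_i$. The limit is $\mathrm{Stage}(D)$, of size $\mathrm{stage}(D)$.
- Let $E_0=\emptyset$, and let $E_{i+1}$ add to $E_i$ the heads of all assignments with $\mathrm{del}(\alpha)\subseteq E_i$. The limit is $\mathrm{End}(D)$, of size $\mathrm{end}(D)$.

The sets $\mathrm{Stage}(D)$ and $\mathrm{End}(D)$ are stabilizing. By induction, $\mathrm{Stage}(D)$ and all runs are contained in $\mathrm{End}(D)$. Hence

$$\mathrm{ind}\le\mathrm{step}\le\mathrm{worst}\le\mathrm{end},\qquad \mathrm{ind}\le\mathrm{stage}\le\mathrm{end}.$$

All five numbers are zero on stable databases and positive on the others. A program is *confluent* if, on every database, all complete runs delete the same set.

**Bracketed atoms.** A rule containing atoms $[R(\bar y)]$ stands for all the rules obtained by writing each of them as either $R(\bar y)$ or $\Delta_R(\bar y)$. A bracketed atom therefore tests only that the tuple belongs to the original database.

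## 3 Framework for Comparing Semantics

### 3.1 Problem Statement

Fix a program, and let $\sigma,\tau$ be two of the five measures.

**Definition 3.1.** We write $\sigma\le\tau$ if $\sigma(D)\le\tau(D)$ for all $D$. We write $\sigma=O(\tau)$ if there is a constant $c$ with $\sigma(D)\le c\,\tau(D)$ for all $D$. The *gap function* is

$$\mathrm{gap}_{\sigma/\tau}(k)=\sup\{\sigma(D):\tau(D)\le k\}.$$

Each measure has its *candidates* on $D$. For ind they are the stabilizing sets, and for step and worst they are the sets deleted by complete runs. For stage and end, the only candidate is $\mathrm{Stage}(D)$ or $\mathrm{End}(D)$, respectively.

In the rest of this section, $\sigma\in\{\mathrm{end},\mathrm{stage},\mathrm{worst}\}$ and $\tau\in\{\mathrm{ind},\mathrm{step},\mathrm{stage}\}$. So $\sigma(D)$ is the largest size of a $\sigma$-candidate, and $\tau(D)$ is the smallest size of a $\tau$-candidate. We assume that some database is unstable, since otherwise nothing is ever deleted.

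### 3.2 The Exponent of a Program

For a tuple $t$, let $\mathrm{val}(t)$ be the set of its values that are not constants of $P$. For a set $S$ of tuples, let $\rho^*(t,S)$ be the minimum total weight of a nonnegative weighting of $S$ in which, for each $a\in\mathrm{val}(t)$, the tuples containing $a$ have total weight at least 1. It is $\infty$ if no such weighting exists.

**Definition 3.2.** The *exponent* $\rho_{\sigma/\tau}$ is the maximum of $\rho^*(t,S)$ over all databases $D$, all $\sigma$-candidates $A$ and $\tau$-candidates $S$ on $D$, and all $t\in A$.

Let $r$ be the largest arity. Then $\rho^*(t,S)$ is the fractional edge cover number of a hypergraph with at most $r$ vertices. So the maximum exists, and it is $0$, $\infty$, or a rational in $[1,r]$.

**Theorem 3.3.** *Let $P$ be local and let $\rho=\rho_{\sigma/\tau}$. If $\rho=\infty$, then $\mathrm{gap}_{\sigma/\tau}(k)=\infty$ for all large $k$. Otherwise $\mathrm{gap}_{\sigma/\tau}(k)=\Theta(k^\rho)$.*

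*Proof sketch.* The deleted tuples lie in boundedly many joins of projections of $S$, so the AGM bound [3] gives the upper bound. For the lower bound, we replace each value by many nearby copies, in numbers given by the dual linear program. Every kind of candidate survives this operation. ∎

**Example 3.4.** Take rules 1 and 2 of Example 1.1. For each flagged collaboration $(x,y)$, every stabilizing set contains $\mathit{Collab}(x,y)$ or $\mathit{Flag}(x,y)$. So the three pairs of any deleted team are covered, and $\rho_{\mathrm{end}/\mathrm{ind}}\le 3/2$. One triangle, with $S$ consisting of its three flags, attains $3/2$. With rule 3, the value $p$ need not occur in $S$, and the exponent is $\infty$.

**Corollary 3.5.** *For a local program, $\sigma=O(\tau)$ if and only if the following holds on every database: for every $\sigma$-candidate $A$, every $\tau$-candidate $S$ and every $t\in A$, some $s\in S$ has $\mathrm{val}(t)\subseteq\mathrm{val}(s)$.*

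## 4 Complexity of Comparing Semantics

Corollary 3.5 replaces a comparison of sizes by a logical condition. Such conditions can be decided because a delta rule only deletes an existing tuple, which guards the head of the rule.

*Guarded negation fixpoint logic* (GNFP) builds formulas from atoms and equalities, with constants, using $\wedge$, $\vee$ and $\exists$. It allows negation in the form $\gamma\wedge\neg\psi$, where the atom $\gamma$ contains the free variables of $\psi$. It also allows simultaneous least fixpoints whose defining formulas are guarded in the same way and have no extra parameters. Finite satisfiability of GNFP is decidable in 2EXPTIME [6, 8]; see [7, Theorem 2.1 and the remark following it] for the version with constants and simultaneous fixpoints.

We represent a set $X\subseteq D$ by relations $X_R\subseteq R$.

**Lemma 4.1.** *Let $P$ be local, and let $\sigma,\tau$ be any two of the five measures, with $P$ acyclic if either is stage. Let $\psi$ be a domain-independent GNFP sentence over the relations $R,A_R,S_R$ and the constants of $P$. One can decide, in time doubly exponential in $|P|+|\psi|$, whether $\psi$ holds for some database with a $\sigma$-candidate $A$ and a $\tau$-candidate $S$.*

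*Proof sketch.* GNFP cannot express that a relation is a linear order, so we cannot describe a run directly. It suffices, however, to choose an assignment for each deleted tuple and to require that the resulting precedence constraints have no cycle. A guarded fixpoint expresses this. ∎

**Theorem 4.2.** *Let $P$ be local, $\sigma\in\{\mathrm{end},\mathrm{stage},\mathrm{worst}\}$ and $\tau\in\{\mathrm{ind},\mathrm{step},\mathrm{stage}\}$, with $P$ acyclic if either measure is stage. Then $\rho_{\sigma/\tau}$ is computable from $P$, and $\sigma=O(\tau)$ is decidable in 2EXPTIME. When neither measure is stage, deciding $\sigma=O(\tau)$ is 2EXPTIME-complete.*

**Theorem 4.3.** *For local programs:*

1. *Deciding confluence is 2EXPTIME-complete, and so is deciding $\mathrm{end}\le\mathrm{step}$.*
2. *It is decidable whether $\mathrm{worst}\le\mathrm{step}$, that is, whether all complete runs on each database have the same length.*
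3. *For acyclic programs, it is decidable whether $\mathrm{end}\le\mathrm{stage}$.*

The hardness claims in both theorems hold without comparisons.

## 5 Undecidable Cases

### 5.1 The Worst-Case Ratio

Let $\mathrm{ratio}(P)$ be the supremum of $\mathrm{end}(D)/\mathrm{ind}(D)$ over unstable databases. For local programs, Theorem 4.2 decides whether it is finite. Its value is another matter.

**Theorem 5.1.** *There is an algorithm that, given a Turing machine $M$ and an integer $K\ge 2$, outputs an acyclic, confluent program $P$ without constants or comparisons, such that:*

- *$\mathrm{end}=\mathrm{stage}=\mathrm{worst}=\mathrm{step}$ on all databases, and $\mathrm{ratio}(P)<\infty$;*
- *if $M$ does not halt, then $\mathrm{ratio}(P)=1$;*
- *if $M$ halts, then $\mathrm{ratio}(P)\ge K$.*

*Hence no algorithm approximates $\mathrm{ratio}(P)$ within any fixed factor, even when it is promised to be finite.*

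The proof passes through a counting problem. A *pattern* $p$ consists of a set $V_p$ of variables and two nonempty finite sets $L_p,R_p$ of constant-free atoms over $V_p$, where some atom of $R_p$ contains all of $V_p$. A *pattern system* $\Pi$ is a finite nonempty set of patterns in which the *left* relations, those used in the sets $L_p$, are disjoint from the *right* relations.

A *placement* is a pair $g=(p,h)$ with $h:V_p\to\mathbb Q$. Put $L(g)=h(L_p)$ and $R(g)=h(R_p)$. For a finite set $H$ of placements, let $L(H)$ and $R(H)$ be the corresponding unions, and define

$$c(\Pi)=\sup_{H\ne\emptyset}\frac{|L(H)|}{|R(H)|}.$$

A placement is determined by its pattern and one tuple of $R(g)$. Therefore $c(\Pi)\le\sum_p|L_p|<\infty$.

**Lemma 5.2.** *From $\Pi$ one can compute an acyclic, confluent program $P_\Pi$ without constants or comparisons, for which $\mathrm{end}=\mathrm{stage}=\mathrm{worst}=\mathrm{step}$ and $\mathrm{ratio}(P_\Pi)=\max(1,c(\Pi))$.*

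**Lemma 5.3.** *From $\Pi$ and $\Pi'$ one can compute a system $\Pi\otimes\Pi'$ with $c(\Pi\otimes\Pi')=c(\Pi)\,c(\Pi')$.*

**Lemma 5.4.** *From a Turing machine $M$ one can compute a system $\Pi$ and a rational $\varepsilon>0$ such that $c(\Pi)\le1$ if $M$ does not halt, and $c(\Pi)\ge1+\varepsilon$ if $M$ halts.*

*Proof of Theorem 5.1.* Take $\Pi$ and $\varepsilon$ from Lemma 5.4, and choose $j$ with $(1+\varepsilon)^j\ge K$. Apply Lemma 5.2 to the $j$-th power of $\Pi$ given by Lemma 5.3. ∎

It is essential that $\varepsilon$ is computable. A database that simply records a halting computation would give a gain that shrinks with the length of the computation. Lemma 5.4 uses the following theorem of Bowen, Chapman, Lubotzky and Vidick instead.

A *subgroup test* consists of a finite set $\Sigma$ of generators, the set $B$ of reduced words up to some positive length in the free group on $\Sigma$, an integer $q\ge 1$, and a payoff $f:2^B\to\{0,\dots,q\}$. Given an action of the free group on a finite nonempty set, the *payoff at a point* $a$ is $f(\{w\in B:w\cdot a=a\})$.

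**Theorem (from [12, Theorems 7.3 and 7.4] and [13, Theorem 1.1]).** *From a Turing machine $M$ one can compute a subgroup test with the following properties. If $M$ halts, the supremum of the average payoff over finite actions is $q$. If $M$ does not halt, every finite action has average payoff at most $q-1$.*

In [12], a test is a rational distribution over finitely many challenges, and the gap between the two cases is computable from $M$. The form above is obtained by averaging over the challenges and multiplying by a large common denominator.

**Corollary 5.5.** *For acyclic programs without comparisons, each of $\mathrm{end}\le\mathrm{ind}$, $\mathrm{stage}\le\mathrm{ind}$, $\mathrm{step}\le\mathrm{ind}$ and $\mathrm{stage}\le\mathrm{step}$ is undecidable.*

### 5.2 The Remaining Comparisons

The next two propositions complete Table 1. The first holds because the best firing order can search a database for a defect. The second holds because stage semantics can compare the lengths of two cascades.

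**Proposition 5.6.** *For acyclic programs without comparisons, each of $\mathrm{step}=O(\mathrm{ind})$, $\mathrm{step}=O(\mathrm{stage})$ and $\mathrm{step}\le\mathrm{stage}$ is undecidable.*

**Proposition 5.7.** *For programs without comparisons, with recursion allowed, each of $\mathrm{stage}=O(\mathrm{ind})$, $\mathrm{stage}=O(\mathrm{step})$, $\mathrm{end}=O(\mathrm{stage})$ and $\mathrm{end}\le\mathrm{stage}$ is undecidable.*

Finally, locality cannot be dropped from Theorems 4.2 and 4.3.

**Proposition 5.8.** *If $\neq$ may relate variables of different atoms, then confluence is undecidable. So are $\sigma\le\mathrm{step}$ and $\sigma=O(\mathrm{step})$ for $\sigma\in\{\mathrm{end},\mathrm{worst}\}$.*

## 6 Related Work

**Data repair.** The language and its semantics are due to [18], where the semantics are separated by examples and compared experimentally. Work on minimum repairs [21] and resilience [11, 17] asks how hard it is to find the optimum for a given database. We instead take the program as input and bound its behavior on all databases.

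**Active rules.** The classical analyses of confluence give sufficient conditions [1, 5], and the decidability of termination is studied in [4]. For constraint handling rules, it is known that restricting attention to reachable states takes confluence beyond the plain critical-pair test [15]. The same issue arises here, since delta relations start out empty. We know of no earlier exact test for recursive deletion rules with arbitrary joins. Ours rests on the decidability of GNFP [6, 7, 8].

**Size bounds.** Fractional edge covers, and the product instances that show their tightness, come from the AGM bound [3]. Fattebert et al. [16] use edge covers to bound the relations derived by recursive Datalog in terms of the input. In Theorem 3.3 the parameter is the size of a repair, which is NP-hard to compute and may be far smaller than the input.

**Undecidability of counting.** Cardinality constraints have been used to enforce functionality in guarded logics [9]. Amplification by products is a standard device, and multiplicative gaps appear in undecidability results for bag containment [22]. The computable gap that we amplify is that of [12, 13], and completing partial permutations to an action is standard in that area. Our contribution is to express the payoff and all consistency requirements as one comparison of repair sizes, in a form that is multiplicative.

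## 7 Conclusions and Future Work

For local delta programs, the growth of the worst-case excess of triggers over a minimum repair follows a power law or is unbounded. The exponent is computable, except for stage semantics with recursion, and one can decide whether the firing order matters. The best constant factor cannot even be approximated.

Our decision procedures do not cover keys or denial constraints that compare variables of different atoms. Proposition 5.8 rules out a general extension, but particular classes, such as functional dependencies combined with cascades, remain open. We also do not know whether Theorem 5.1 has a proof that avoids [12, 13].

## Appendix – Full Proofs

### Proofs from Section 3

Let $D$ be a database, and assign a positive integer $n(a)$ to each of its values that is not a constant of $P$. Choose $n(a)$ distinct *copies* of $a$ in a small interval around $a$. The intervals are pairwise disjoint and contain no constant of $P$. A constant is its own only copy.

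A *section* $f$ chooses one copy of each value. The *blow-up* is $D'=\bigcup_f f(D)$, and $\pi$ maps each copy back to its original. For $X\subseteq D$, let $X'=\bigcup_f f(X)$, which is the preimage of $X$ in $D'$. Then

$$|X'|=\sum_{t\in X}\ \prod_{a\in\mathrm{val}(t)}n(a).\tag{1}$$

**Lemma A.1.** *Let $P$ be local. If $X$ is a candidate on $D$ for one of the five measures, then $X'$ is a candidate on $D'$ for the same measure.*

*Proof.* Sections are strictly increasing and fix the constants. So if $\alpha$ is an assignment in $D$, then $f\circ\alpha$ is an assignment in $D'$.

Conversely, if $\beta$ is an assignment in $D'$, then $\pi\circ\beta$ is an assignment in $D$. Indeed, by locality, the two sides of each comparison are constants or values of a single tuple of $D'$. They therefore lie in the image of one section, on which $\pi$ is strictly increasing.

Consequently, for every $Y\subseteq D$, the heads of the assignments enabled at $Y'$ are exactly the preimages of the heads of those enabled at $Y$. The same holds with "enabled" replaced by the condition on $\mathrm{del}$ alone. This proves the lemma for stabilizing sets and, by induction on rounds, for Stage and End.

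Now let $t_1,\dots,t_m$ be a complete run, with assignments $\alpha_1,\dots,\alpha_m$. Delete all preimages of $t_1$, then all preimages of $t_2$, and so on. When $f(t_i)$ is reached, $f\circ\alpha_i$ is enabled:

- Its delta tuples lie in earlier blocks.
- Each of its base tuples is $f(u)$ with $u\in\mathrm{pos}(\alpha_i)$. Either $u=t_i$, and this is the tuple about to be deleted, or $u\notin\{t_1,\dots,t_i\}$.

The final set is stabilizing by the previous paragraph. ∎

**Proof of Theorem 3.3.** *Upper bound.* Let $\rho<\infty$ and $k\ge1$. Let $A$ be a $\sigma$-candidate and $S$ a $\tau$-candidate on the same database, with $|S|\le k$.

For $t\in A$, list $\mathrm{val}(t)$ as $a_1<\dots<a_j$. The *shape* of $t$ records:

- its relation;
- the constant or the index $i$ found in each position;
- the family $\mathcal I$ of sets $I\subseteq\{1,\dots,j\}$ such that $\{a_i:i\in I\}\subseteq\mathrm{val}(s)$ for some $s\in S$.

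The number of shapes depends only on $P$. Tuples of one shape are determined by their vectors $(a_1,\dots,a_j)$. Let $V$ be the set of these vectors. Each projection $\pi_I V$ with $I\in\mathcal I$ has at most $2^rk$ elements, since each of its elements lists, in increasing order, a subset of the values of a tuple of $S$.

The AGM bound [3] states that $|V|\le\prod_I|\pi_IV|^{u_I}$ for every fractional edge cover $(u_I)_{I\in\mathcal I}$. An optimal cover has weight $\rho^*(t,S)\le\rho$. Hence $|V|\le(2^rk)^\rho$, and $|A|=O(k^\rho)$.

*Lower bound.* Choose $D,A,S,t$ attaining $\rho$. Since $A\ne\emptyset$, the database is unstable, and $S\neq\emptyset$.

If $\rho=\infty$, some $a\in\mathrm{val}(t)$ occurs in no tuple of $S$. Blow up only $a$. Then $|S'|=|S|$, while $|A'|\ge n(a)$ is arbitrarily large. Lemma A.1 gives the claim.

If $\rho<\infty$, linear programming duality gives weights $w(a)\ge0$ on $\mathrm{val}(t)$, of total $\rho$, such that the values of each $s\in S$ have total weight at most 1. Give all other values weight zero. For $k\ge|S|$, put $n(a)=\lfloor(k/|S|)^{w(a)}\rfloor$. By (1),

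$$|S'|\le k,\qquad |A'|\ge2^{-r}(k/|S|)^\rho .$$

By Lemma A.1, $\tau(D')\le|S'|$ and $\sigma(D')\ge|A'|$. ∎

**Proof of Corollary 3.5.** Since $\tau(D)=0$ implies $\sigma(D)=0$, Theorem 3.3 shows that $\sigma=O(\tau)$ exactly when $\rho\le1$. If $\mathrm{val}(t)\neq\emptyset$, then in a cover of total weight at most 1, every tuple of positive weight contains all of $\mathrm{val}(t)$. Conversely, one such tuple is a cover of weight 1. If $\mathrm{val}(t)=\emptyset$, the condition holds because $S\ne\emptyset$. ∎

### Proofs from Section 4

**Proof of Lemma 4.1.** We construct GNFP axioms of polynomial size whose finite models describe the triples $(D,A,S)$, and test their conjunction with $\psi$. We use guarded implications $\forall\bar x(\gamma\to\chi)$, which abbreviate $\neg\exists\bar x(\gamma\wedge\neg\chi)$.

*Values.* Add a binary relation $<$, and require the following.

- The constants are related by $<$ according to their order in $\mathbb Q$.
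- Two elements are equal or $<$-comparable whenever they share a base tuple or one of them is a constant.
- The relation $<$ has no cycle. To say this, require every element to belong to the least fixpoint of $W(x)\leftarrow\neg\exists y\,(y<x\wedge\neg W(y))$.

Write $\le$ and $\neq$ as disjunctions of $<$ and $=$. Every database yields a model. Conversely, in a finite model, extend $<$ to a linear order and embed it into $\mathbb Q$, fixing the constants. This does not change $<$ on pairs that were already equal or comparable. By locality, the rules test only such pairs.

Each of the two sets $X\in\{A,S\}$ now receives its own auxiliary relations, and the axioms $X_R\subseteq R$.

*Stabilizing sets.* An assignment is enabled at $X$ if its comparisons hold, each delta atom satisfies $X_R(\bar y)$, and each base atom satisfies $R(\bar y)\wedge\neg X_R(\bar y)$. These negations are guarded. For each rule, we state that no enabled assignment exists.

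*End.* The definition of End is a simultaneous least fixpoint whose component for $R$ is guarded by $R(\bar x)$. We state that $X_R$ agrees with this component on $R$.

*Stage.* Suppose that $\alpha$ deletes a tuple at stage $i\ge2$. Then some tuple of $\mathrm{del}(\alpha)$ was deleted at stage exactly $i-1$, since otherwise $\alpha$ was enabled one stage earlier. In an acyclic program over $d$ relations, it follows that $\mathrm{Stage}(D)=S_d$. We introduce relations for $S_1,\dots,S_d$ and define each from the previous one, using equivalences guarded by $R(\bar x)$.

*Complete runs.* For each rule, add a relation of *chosen assignments*, with one column per variable. For each pair $R',R$, add a relation $\mathrm{Prec}_{R',R}(\bar x',\bar x)$, which we write as $u\prec t$. Require that $X$ is stabilizing and that:

1. Every chosen $\alpha$ is an assignment, with $\mathrm{head}(\alpha)\in X$ and $\mathrm{del}(\alpha)\subseteq X$.
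2. Every tuple of $X$ is the head of a chosen assignment.
3. For every chosen $\alpha$ with head $t$, each $u\in\mathrm{del}(\alpha)$ satisfies $u\prec t$, and each $u\in\mathrm{pos}(\alpha)$ satisfies $u\notin X$, $u=t$, or $t\prec u$.
4. Every tuple of $X$ belongs to the simultaneous least fixpoint of
$$W_R(\bar x)\leftarrow X_R(\bar x)\wedge\bigwedge_{R'}\neg\exists\bar x'\,\big(\mathrm{Prec}_{R',R}(\bar x',\bar x)\wedge\neg W_{R'}(\bar x')\big).$$

Conditions 1 and 3 are guarded by the relation of chosen assignments, and condition 2 by $X_R$.

A complete run satisfies these axioms: choose the assignments that it uses, and let $\prec$ be its order. Conversely, condition 4 makes $\prec$ acyclic on $X$. List $X$ in a topological order. By conditions 1–3, each tuple has an enabled assignment when its turn comes. Since $X$ is stabilizing, the list is a complete run. ∎

**Upper bounds in Theorem 4.2.** For a set $I$ of positions of $\bar x$, let

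$$\mathrm{Cov}_I(\bar x)=\bigvee_{R'}\exists\bar y\,\Big(S_{R'}(\bar y)\wedge\bigwedge_{i\in I}\big(\bigvee_j x_i=y_j\ \vee\ \bigvee_c x_i=c\big)\Big),$$

where $c$ ranges over the constants of $P$. By Corollary 3.5, $\sigma=O(\tau)$ fails exactly when some triple satisfies

$$\bigvee_R\exists\bar x\,\big(A_R(\bar x)\wedge\neg\mathrm{Cov}_{\text{all positions}}(\bar x)\big).$$

This sentence has polynomial size, so Lemma 4.1 gives a 2EXPTIME procedure.

The number $\rho^*(t,S)$ is determined by the equalities among the positions of $t$ and the constants, together with the truth values of all the $\mathrm{Cov}_I(t)$. There are finitely many such descriptions. Each is a Boolean combination that can be guarded by $A_R(\bar x)$. We test which are realizable using Lemma 4.1, solve their linear programs, and take the maximum. ∎

**Upper bounds in Theorem 4.3.** Consider the sentence $\bigvee_R\exists\bar x\,(A_R(\bar x)\wedge\neg S_R(\bar x))$. Confluence fails exactly when it holds for two complete runs. Since runs and Stage are contained in End, $\mathrm{end}\le\mathrm{step}$ or $\mathrm{end}\le\mathrm{stage}$ fails exactly when it holds with $A=\mathrm{End}(D)$ and $S$ a candidate of the corresponding kind. Lemma 4.1 gives the upper bounds in items 1 and 3.

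For item 2, we claim that $\mathrm{worst}\le\mathrm{step}$ is equivalent to the following condition: for all sets $A,S$ deleted by complete runs on the same database, and every set $U$ of values, $A$ and $S$ contain equally many tuples $t$ with $\mathrm{val}(t)=U$.

The condition is clearly sufficient. Conversely, if $\mathrm{worst}\le\mathrm{step}$, then Lemma A.1 gives $|A'|=|S'|$ in every blow-up. The two polynomials (1) then agree on all positive integers, so their coefficients agree.

If the condition fails for $U$, then $U=\mathrm{val}(t_0)$ for some $t_0\in D$. Fix the relation of $t_0$ and the equalities among its positions and the constants. All possible tuples with value set $U$ are then given by a finite list of atoms over the variables of $t_0$ and the constants. Inequality of the two counts is a Boolean combination of these atoms, guarded by $t_0$. Lemma 4.1 applies. ∎

Call a rule *pure* if, apart from the base atom that repeats its head, it contains only delta atoms and bracketed atoms.

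**Lemma A.2.** *If $P_0\subseteq P$ consists of pure rules, then every stabilizing set $S$ for $P$ contains the End set of $P_0$.*

*Proof.* Use induction on the derivation. Suppose that the unbracketed delta tuples of a derivation step lie in $S$. Write each bracketed atom as a delta atom or a base atom, according to whether its tuple lies in $S$. If the head were outside $S$, this assignment would be enabled. ∎

**Lower bounds in Theorems 4.2 and 4.3.** It is 2EXPTIME-hard to decide whether a Boolean monadic Datalog query $\Gamma$, with goal $G$, is contained in a union $U$ of conjunctive queries [10].

For a conjunction $\beta$ of atoms, let $\beta^\Delta$ be obtained by turning each into a delta atom. Our schema has all relations of $\Gamma$ and $U$, nullary relations $X,Z$, and a unary relation $\mathit{Big}$. Let $P_0$ consist of these pure rules:

- $\Delta_E(\bar x)$ :- $E(\bar x)$, for each extensional relation $E$;
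- $\Delta_I(\bar x)$ :- $I(\bar x),\beta^\Delta$, for each rule $I(\bar x)$ :- $\beta$ of $\Gamma$;
- $\Delta_X$ :- $X,\beta^\Delta$, for each disjunct $\beta$ of $U$;
- $\Delta_Z$ :- $Z,\Delta_G$;
- $\Delta_{\mathit{Big}}(x)$ :- $\mathit{Big}(x),\Delta_X$.

The program $P$ adds the rule $\Delta_X$ :- $X,Z,\Delta_G$.

Suppose that $\Gamma$ is contained in $U$. Whenever $P_0$ derives $G$, the extensional part of the database satisfies $U$, so $P_0$ also derives $X$ if it is present. Thus $P$ and $P_0$ have the same End set. By Lemma A.2, it is the least stabilizing set. Hence $P$ is confluent and all five measures agree.

Otherwise, take a database satisfying $\Gamma$ but not $U$. Add all intensional tuples over its values and the constants, the tuples $X$ and $Z$, and $n$ tuples of $\mathit{Big}$. A run can replay the derivation of $G$. If it then deletes $Z$, it never deletes $X$, and its length is bounded independently of $n$. If it deletes $X$ instead, it must delete all of $\mathit{Big}$. So $P$ is not confluent, step and ind stay bounded, and $\mathrm{end}\ge\mathrm{worst}\ge n$. ∎

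### Proofs from Section 5.1

**Proof of Lemma 5.2.** For every pattern $p$, every $\ell\in L_p$ and every $b\in R_p$, the program contains

$$\Delta_\ell\ \text{:-}\ \ell,\ b,\ [b']\ \ (b'\in R_p\setminus\{b\}),$$

where $\Delta_\ell$ is the delta version of the atom $\ell$. Heads use only left relations, and delta atoms in bodies use only right relations. So the program is acyclic.

Let $H_D$ be the set of placements $g$ with $R(g)\subseteq D$. No right tuple is ever derived. Therefore End, Stage and every complete run delete exactly $L(H_D)\cap D$.

Let $S$ be stabilizing, with left part $S_L$ and right part $S_R$. Let $H\subseteq H_D$ consist of the placements with $R(g)\subseteq S$. For any other $g\in H_D$, choose $b$ whose image is outside $S$, and resolve the brackets according to $S$. This shows that $L(g)\cap D\subseteq S$. Hence

$$\mathrm{end}(D)\le|S_L|+|L(H)|\le|S_L|+c(\Pi)|S_R|\le\max(1,c(\Pi))\,|S|.$$

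Conversely, for any nonempty finite set $H$ of placements, take $D=L(H)\cup R(H)$. Then $\mathrm{End}(D)=L(H)$. The set $R(H)$ is stabilizing, because every rule has a base atom over a right relation. So $\mathrm{ratio}(P_\Pi)\ge c(\Pi)$. The ratio is also at least 1, since $\mathrm{ind}\le\mathrm{end}$. ∎

**Proof of Lemma 5.3.** The product has a pattern for each pair $(p,p')$, on the disjoint union of their variables. For all atoms $A(\bar y)\in L_p$ and $A'(\bar y')\in L_{p'}$, it has a left atom $\langle A,A'\rangle(\bar y,\bar y')$. Right atoms are defined likewise, and one of them contains all the variables.

A placement is now a pair $(g,g')$. Its left and right tuples correspond to $L(g)\times L(g')$ and $R(g)\times R(g')$. Sets of the form $H\times H'$ show that $c(\Pi\otimes\Pi')\ge c(\Pi)c(\Pi')$.

For the converse, take any finite set $H$ of pairs. For a tuple $t'$, let $H_{t'}$ consist of those $g$ for which some $(g,g')\in H$ has $t'\in L(g')$. With unions taken over $H$,

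$$\Big|\bigcup L(g)\times L(g')\Big|=\sum_{t'}|L(H_{t'})|\le c(\Pi)\sum_{t'}|R(H_{t'})|=c(\Pi)\,\Big|\bigcup R(g)\times L(g')\Big|.$$

The same argument in the second coordinate bounds the last cardinality by $c(\Pi')\,|\bigcup R(g)\times R(g')|$. ∎

**Proof of Lemma 5.4.** Let $(\Sigma,B,q,f)$ be the subgroup test computed from $M$. Put $m=|\Sigma|$ and $W=8|B|q$.

*The patterns.* There is one pattern $p$ for each equivalence relation on $B$. It has variables $x_w$ for $w\in B$, where $x_w$ and $x_v$ are the same variable exactly when $w$ and $v$ are equivalent. Let $\bar x$ list the distinct variables, and let $f(p)$ be the value of $f$ on the class of the empty word $1$. The *center* of a placement $(p,h)$ is $h(x_1)$.

For a nonempty finite set $H$ of placements, let $C$ be the set of its centers. Define

$$n=|C|,\qquad N=|H|,\qquad F=\sum_{(p,h)\in H}f(p),\qquad V=\sum_{(p,h)\in H}|V_p|,\qquad J=\sum_{(p,h)\in H}|h(V_p)|,$$

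and, for each $s\in\Sigma$, define the set of *$s$-edges*

$$E_s=\{(h(x_w),h(x_{sw})):(p,h)\in H,\ \ w,sw\in B\}.$$

Each of these quantities is the number of tuples generated by a suitable set of atoms in each pattern:

- For $n$, use one atom $\mathit{Center}(x_1)$.
- For $|E_s|$, use the atoms $\mathit{Edge}_s(x_w,x_{sw})$ with $w,sw\in B$.
- For $N$, $F$ and $V$, use atoms $T_{p,i}(\bar x)$, with $i$ running from 1 to $1$, $f(p)$ and $|V_p|$, respectively.
- For $J$, use the atoms $U_p(\bar x,y)$ with $y\in V_p$.

Taking disjoint copies of the relation symbols realizes any nonnegative integer combination. We can therefore construct $\Pi$ so that, for every $H$,

$$|L(H)|=F+W\big((m+1)n+J\big),\qquad |R(H)|=(q-1)n+W\Big(N+V+\sum_s|E_s|\Big).$$

The atoms for $N$ supply the required right atom containing all the variables.

Define the *defects* $d_0=N-n$, $d_1=V-J$ and $d_s=|E_s|-n$. They are nonnegative. For $d_s$, this holds because every center has an outgoing $s$-edge (take $w=1$). Every center also has an incoming $s$-edge (take $w=s^{-1}$). We have

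$$|L(H)|-|R(H)|=F-(q-1)n-W\Big(d_0+d_1+\sum_sd_s\Big).\tag{2}$$

*If $M$ halts.* Take an action on a finite set of rationals with average payoff at least $q-\frac12$. For each point $a$, place the pattern in which $w$ and $v$ are equivalent exactly when $w\cdot a=v\cdot a$, with $h(x_w)=w\cdot a$.

There is one placement per point, each is injective, and $E_s$ is the graph of $s$. So all defects vanish, and (2) is at least $n/2$. With $\mu=\max_p|R_p|$, we have $|R(H)|\le\mu n$. Hence $c(\Pi)\ge1+\varepsilon$ for $\varepsilon=1/(2\mu)$.

*If $M$ does not halt.* Fix any $H$. Call an $s$-edge *clean* if both its endpoints are centers and no other $s$-edge has the same tail or the same head. Counting edges by their tails gives

$$d_s=\sum_{a\in C}(\mathrm{outdeg}_s(a)-1)+\#\{s\text{-edges with tail outside }C\}.$$

So at most $2d_s$ edges have a tail that is shared or lies outside $C$. The same holds for heads. Thus at most $4d_s$ of the $s$-edges are not clean.

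The clean $s$-edges form a partial injection on $C$. Extend it to a permutation of $C$. These permutations define an action of the free group on $C$.

Call a center *dirty* if it is an endpoint of an edge that is not clean. There are at most $8\sum_sd_s$ dirty centers. Call a center $a$ *safe* if $w\cdot a$ is not dirty for any $w\in B$. Since each $w$ acts as a permutation, at most $8|B|\sum_sd_s$ centers are unsafe.

We claim that a placement $(p,h)$ with a safe center $a$ satisfies $h(x_w)=w\cdot a$ for all $w\in B$. This is clear for $w=1$. Otherwise, $w=sv$ or $w=s^{-1}v$ for a shorter word $v\in B$. By induction, $h(x_v)=v\cdot a$, which is a center that is not dirty.

- If $w=sv$, then $(h(x_v),h(x_w))$ is a clean $s$-edge.
- If $w=s^{-1}v$, then $(h(x_w),h(x_v))$ is a clean $s$-edge.

In both cases $h(x_w)=w\cdot a$, proving the claim. If $h$ is also injective, then $w\cdot a=a$ exactly when $x_w$ and $x_1$ are the same variable. So $f(p)$ is the payoff at $a$.

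Choose one placement for each center. There are $d_0$ other placements. At most $d_1$ placements are not injective, and each placement contributes at most $q$ to $F$. Since our action has average payoff at most $q-1$,

$$F\le(q-1)n+q\Big(d_0+d_1+8|B|\sum_sd_s\Big).$$

By the choice of $W$, expression (2) is at most zero. Hence $c(\Pi)\le1$. ∎

**Proof of Corollary 5.5.** The first three claims follow from Theorem 5.1. For the last, extend $P_\Pi$ by the rules $\Delta_{Z_1}$ :- $Z_1$ and $\Delta_{Z_2}$ :- $Z_2$, and, for each right relation $A$, by

$$\Delta_A(\bar y)\ \text{:-}\ A(\bar y),\ \Delta_{Z_1},\ Z_2 .$$

The program remains acyclic. Let $z$ count the tuples $Z_1,Z_2$ present in $D$. Stage semantics deletes them in its first round, so it never uses the displayed rule. Thus $\mathrm{stage}(D)=z+|L(H_D)\cap D|$.

Every complete run deletes these $z$ tuples together with a stabilizing set for $P_\Pi$. If $c(\Pi)\le1$, Lemma 5.2 gives $\mathrm{stage}\le\mathrm{step}$.

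If $c(\Pi)>1$, choose $H$ with $|L(H)|>|R(H)|$, and let $D=L(H)\cup R(H)\cup\{Z_1,Z_2\}$. Deleting $Z_1$, then $R(H)$, then $Z_2$ is a complete run. It is shorter than $\mathrm{stage}(D)=|L(H)|+2$. Lemma 5.4 completes the reduction. ∎

### Proofs from Section 5.2

It is undecidable whether a finite set of Wang tiles admits a doubly periodic tiling of the plane [19]. For each tile $i$, use a relation $T_i(x,y,z,u)$. It says that cell $x$ carries tile $i$ and has east, north and north-east neighbors $y,z,u$.

A tuple $T_i(x,y,z,u)$ is *supported* if there are tuples $T_j(y,\_,u,\_)$ and $T_l(z,u,\_,\_)$, where tile $j$ may be placed east of $i$ and tile $l$ north of $i$. We write $\mathrm{Sup}_i(y,z,u)$ for these two atoms in brackets, with one copy of the rule for each admissible pair $j,l$. A *grid* is a nonempty finite set of $T$-tuples in which every tuple is supported and no two share their first value.

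A grid exists exactly when a periodic tiling does. A periodic tiling gives a grid on a torus. Conversely, in a grid, the maps $e:x\mapsto y$ and $v:x\mapsto z$ are commuting functions on a finite set of cells. Their powers are eventually periodic. So, for a fixed cell $x_0$, the tiles at $e^av^b(x_0)$ for large $a,b$ form a doubly periodic tiling.

**Proof of Proposition 5.6.** Use nullary relations $Y,Y',Z_1,Z_2,X$ and the following acyclic program, for all tiles $i,j$ and for $b\in\{1,2\}$:

1. $\Delta_{T_i}(\bar x)$ :- $T_i(\bar x),\ Y$
2. $\Delta_Y$ :- $Y,\ \Delta_{T_i}(\bar x)$
3. $\Delta_{Y'}$ :- $Y',\ \Delta_{T_i}(x,y,z,u),\ T_j(x,y',z',u')$
4. $\Delta_{Z_b}$ :- $Z_1,\ Z_2$
5. $\Delta_X$ :- $X,\ Y',\ Z_b,\ \Delta_{T_i}(x,y,z,u),\ \mathrm{Sup}_i(y,z,u)$
6. $\Delta_{\mathit{Big}}(x)$ :- $\mathit{Big}(x),\ \Delta_X$

Suppose that no grid exists, and take any $D$. If $D$ lacks $Y$ or has no $T$-tuples, then only rule 4 can fire, and $\mathrm{step}(D)\le\min(1,\mathrm{stage}(D))$.

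Otherwise, some $T$-tuple $t$ is unsupported or shares its first value with another $T$-tuple. Delete $t$ and then $Y$. Delete $Y'$ if rule 3 is enabled, and delete $Z_1$ if rule 4 is enabled. Rule 5 is now disabled: if $t$ is supported, then it shares its first value, so $Y'$ is absent or deleted. This run is complete and has length at most 4.

Stage semantics deletes all $T$-tuples, the tuple $Y$, and both $Z_b$ if both are present. Our run deletes $Y'$ only if there are at least two $T$-tuples, so it is no longer. Thus $\mathrm{step}\le\mathrm{stage}$ and $\mathrm{step}\le4\cdot\mathrm{ind}$.

Now suppose that a grid exists. Add to it the five nullary tuples and $n$ tuples of $\mathit{Big}$. Stage semantics deletes both $Z_b$ in its first round and never deletes $X$. So stage and ind are bounded independently of $n$.

Every complete run, on the other hand, has three properties:

- It deletes a $T$-tuple, since $Y$ cannot be deleted before one.
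- It keeps $Y'$, since rule 3 needs two different tuples with the same first value.
- It keeps one of $Z_1,Z_2$.

By rule 5 it must delete $X$, and then all of $\mathit{Big}$. Hence $\mathrm{step}\ge n$. ∎

**Proof of Proposition 5.7.** A *min-plus automaton* $\mathcal A$ is a finite automaton with natural-number weights on its transitions. Its value $\mathcal A(w)$ is the minimum weight of an accepting run on $w$, or $\infty$ if there is none. It is undecidable whether $\mathcal A(w)\le\mathcal B(w)$ for all $w$ [20, 2]. We may assume that $\mathcal A(w)$ is finite whenever $\mathcal B(w)$ is, since this is decidable and its failure answers the question. We take the two state sets to be disjoint.

Use a unary relation $\mathit{Init}$, a binary relation $E_a$ for each letter $a$, and the following unary *work* relations:

- $Q_p$ for each state $p$;
- $C_{e,0},\dots,C_{e,\omega}$ for each transition $e$ of weight $\omega$;
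- $F_{\mathcal A}$, $F_{\mathcal B}$ and $G$.

Let $\mathrm{Full}(x)$ be the conjunction of the bracketed atoms $[U(x)]$ over all work relations $U$. Let $P_0$ consist of the following pure rules, where $e$ is a transition from $p$ to $p'$ with letter $a$ and weight $\omega$:

- $\Delta_{Q_p}(x)$ :- $Q_p(x),\ [\mathit{Init}(x)],\ \mathrm{Full}(x)$, for initial $p$;
- $\Delta_{C_{e,0}}(y)$ :- $C_{e,0}(y),\ \Delta_{Q_p}(x),\ [E_a(x,y)],\ \mathrm{Full}(y)$;
- $\Delta_{C_{e,i}}(y)$ :- $C_{e,i}(y),\ \Delta_{C_{e,i-1}}(y)$, for $1\le i\le\omega$;
- $\Delta_{Q_{p'}}(y)$ :- $Q_{p'}(y),\ \Delta_{C_{e,\omega}}(y)$;
- $\Delta_{F_{\mathcal A}}(y)$ :- $F_{\mathcal A}(y),\ \Delta_{Q_p}(y)$, for $p$ final in $\mathcal A$, and likewise for $\mathcal B$;
- $\Delta_G(y)$ :- $G(y),\ \Delta_{F_{\mathcal B}}(y)$.

A transition of weight $\omega$ takes $\omega+2$ stages. So $F_{\mathcal A}(y)$ is deleted at stage

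$$t_{\mathcal A}(y)=\min_w\big(2+2|w|+\mathcal A(w)\big),$$

where $w$ ranges over the labels of walks from an $\mathit{Init}$ node to $y$ through nodes satisfying Full. The stage $t_{\mathcal B}(y)$ is given by the same formula for $\mathcal B$, and $G(y)$ is deleted at stage $t_{\mathcal B}(y)+1$.

Both $P_1$ and $P_2$ extend $P_0$ by the rule $\Delta_{\mathit{Big}}(y,z)$ :- $\mathit{Big}(y,z),\Delta_X(y)$ and by one more rule:

- $P_1$: $\ \Delta_X(y)$ :- $X(y),\ \Delta_{F_{\mathcal B}}(y),\ F_{\mathcal A}(y)$;
- $P_2$: $\ \Delta_X(y)$ :- $X(y),\ \Delta_{F_{\mathcal A}}(y),\ G(y)$.

These rules do not affect the work tuples. Under stage semantics, $P_1$ deletes a present tuple $X(y)$ exactly when $t_{\mathcal B}(y)<t_{\mathcal A}(y)$. The program $P_2$ deletes it exactly when $t_{\mathcal A}(y)$ is finite and $t_{\mathcal A}(y)\le t_{\mathcal B}(y)$. Under end semantics, $P_2$ deletes it whenever $t_{\mathcal A}(y)$ is finite.

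Suppose that $\mathcal A\le\mathcal B$. Then $t_{\mathcal A}\le t_{\mathcal B}$ on every database. For $P_1$, Stage equals the End set of $P_0$, so Lemma A.2 gives $\mathrm{stage}=\mathrm{ind}\le\mathrm{step}$. For $P_2$, Stage equals End.

Otherwise, choose $w$ with $\mathcal B(w)<\mathcal A(w)<\infty$. Take a path spelling $w$, with $\mathit{Init}$ at its first node and all work tuples at every node. At its last node $y$, add $X(y)$ and $n$ tuples $\mathit{Big}(y,z)$. Then $t_{\mathcal B}(y)<t_{\mathcal A}(y)<\infty$.

For $P_1$, we get $\mathrm{stage}\ge n$. A run that first exhausts $P_0$ deletes $F_{\mathcal A}(y)$ and is then complete, so step and ind stay bounded. For $P_2$, stage stays bounded while $\mathrm{end}\ge n$. ∎

**Proof of Proposition 5.8.** We use the tile relations again, with these rules:

1. $\Delta_X$ :- $X,\ T_i(\bar x)$
2. $\Delta_X$ :- $X,\ [T_i(x,y,z,u)],\ [T_j(x,y',z',u')]$ for $i\neq j$; and the same rule for $i=j$, with any one of $y\ne y'$, $z\ne z'$, $u\ne u'$ added
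3. $\Delta_{T_i}(x,y,z,u)$ :- $T_i(x,y,z,u),\ X,\ \mathrm{Sup}_i(y,z,u)$
4. $\Delta_{T_i}(\bar x)$ :- $T_i(\bar x),\ \Delta_X$
5. $\Delta_{\mathit{Big}}(x)$ :- $\mathit{Big}(x),\ \Delta_X$

A database without $X$ or without $T$-tuples is stable. On any other database, End consists of $X$, all $T$-tuples and all of $\mathit{Big}$. A complete run that deletes $X$ deletes this entire set, and such a run exists by rule 1.

A complete run that keeps $X$ must delete every $T$-tuple using rule 3, and rule 2 must have no assignment. Such a run exists exactly when the $T$-tuples form a grid.

If there is no grid, every complete run therefore deletes End, and all the properties in the proposition hold. If there is a grid, add $X$ and $n$ tuples of $\mathit{Big}$ to it. Then step is bounded independently of $n$, while $\mathrm{end}\ge\mathrm{worst}\ge n$, and all the properties fail. ∎
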